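# A note on repairing the Hanurav-Vijayan sampling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hanurav-Vijayan algorithm perturbs the inclusion probabilities at random, and then applies Sunter's procedure to the units listed by increasing size. Chauvet (2021) showed that this perturbation can make the Horvitz-Thompson estimator inconsistent. We study all the unbiased perturbations which make Sunter's procedure exact. We take the worst case over the inclusion probabilities $\pi_k$ with integer sum $n$, and over the variables with $|y_k|\le\pi_k$. The least possible contribution of the perturbation to the variance of the estimated total is then of order $n^2$ if both the list and the ranking of the probabilities are kept, of order $n$ if only the list is kept, and of order $1$ if the list may be rearranged. The last order is attained by an explicit algorithm, which needs no condition on the largest probabilities. Its second-order inclusion probabilities have a closed form and satisfy the Sen-Yates-Grundy conditions, and its Horvitz-Thompson variance never exceeds the variance of sampling with replacement.

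## 1 Introduction

The algorithm of Hanurav (1967) and Vijayan (1968) is widely used through the `SURVEYSELECT` procedure of `SAS`. Chauvet (2021) identified its second phase with the sequential procedure of Sunter (1977). That procedure is exact for special inclusion probabilities only, and the role of the first phase is to produce such probabilities at random. Chauvet proved that the variance due to the first phase may prevent the Horvitz-Thompson (HT) estimator from being consistent. He obtained consistency when the gaps between the $n$ largest probabilities are $o(N^{-1})$. For a conditional Horvitz-Thompson (CHT) estimator, he obtained $\sqrt n$-consistency when these gaps are $O\{1/(n\ln n)\}$.

These results concern one particular first phase. We ask how far they can be improved by choosing another one, with Sunter's selection rule left unchanged. If the first phase keeps the sorted list and the ranking of the probabilities, the inconsistency and the factor $\ln n$ cannot be avoided in general. If the $n$ largest units may be inserted among the other ones, all the conditions on the gaps can be removed.

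Sunter (1977, 1986) already used the order of the list to keep the selection probabilities below one, with a separate treatment for the end of the list. Deville and Tillé (1998) and Panahbehagh et al. (2021) obtain exact sequential methods by changing the updating rule. Other designs with negative dependence and computable second-order inclusion probabilities are also available (Sampford, 1967; Brändén and Jonasson, 2012; Loonis and Mary, 2019). To our knowledge, the randomization needed to make the unmodified rule exact has not been bounded from below, and no first phase with a bounded variance has been given.

Section 2 defines the class of procedures under study, and the lower bounds are stated in Section 3. The new algorithm is described in Section 4, and its estimators are studied in Section 5. In Section 6, we work out two examples and show that the lower and upper bounds match in the worst case. Section 7 concludes. The proofs are gathered in the Appendix.

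## 2 Notation

The units of $U=\{1,\ldots,N\}$ have inclusion probabilities $0<\pi_1\le\cdots\le\pi_N<1$, whose sum is an integer $n\ge2$. We write $M=N-n$. The units $1,\ldots,M$ are called *small*, and those of $H=\{M+1,\ldots,N\}$ are called *large*. For a variable $y$ with total $t_y$, we write $\check y_k=y_k/\pi_k$.

Our bounds hold for finite $N$. To state their asymptotic consequences, we use two assumptions of Chauvet (2021).

- **VA1:** $N^{-1}\sum_{k\in U}y_k^2\le C_1$ for a constant $C_1$.
- **SD1:** $n/N\to f\in\,]0,1[$ as $N\to\infty$, and $\lambda_1n/N\le\pi_k\le\Lambda_1n/N$ for all $k$ and for positive constants $\lambda_1,\Lambda_1$.

We also use his measure of the spread of the large probabilities, which after a summation by parts is
$$D_1(\pi)=\frac1n\sum_{k\in H}(\pi_k-\pi_{M+1}).$$

Sunter's procedure takes a list of the units and a vector $v\in[0,1]^N$ with sum $n$. The units with $v_k=1$ are selected, and those with $v_k=0$ are discarded. The other units are called *open*, and are visited in the order of the list. If $r$ places remain to be filled when $k$ is visited, this unit is selected with probability
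$$r\,v_k/T_k,\tag{2.1}$$
where $T_k$ is the sum of $v$ over $k$ and the open units listed after it.

The list and the vector form a *feasible pair* if (2.1) is at most $1$ in every state reached with positive probability. In that case, $r/T_k$ is a martingale along the list with initial value $1$, so the inclusion probabilities are the $v_k$'s. At the last open unit, (2.1) equals $r$, so the sample size is $n$.

A *Sunter scheme* has two phases. Phase 1 draws a feasible pair, whose vector $\pi(0)$ satisfies $E\{\pi(0)\}=\pi$. Phase 2 selects the sample $S$ by applying Sunter's procedure to this pair. We say that the scheme *keeps the list* if the list is always $1,\ldots,N$. It is *monotone* if, in addition, we always have $\pi_1(0)\le\cdots\le\pi_N(0)$. By Proposition 1 of Chauvet (2021), the Hanurav-Vijayan algorithm is a monotone scheme.

The HT-estimator and, when $\pi(0)$ has positive components, the CHT-estimator are
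$$\hat t_{y\pi}=\sum_{k\in S}\frac{y_k}{\pi_k},\qquad \hat t_{y\pi}(0)=\sum_{k\in S}\frac{y_k}{\pi_k(0)}.$$
Given Phase 1, the CHT-estimator is unbiased, and the bias of the HT-estimator is
$$\xi(0)=\sum_{k\in U}\check y_k\{\pi_k(0)-\pi_k\}.$$
Hence $V(\hat t_{y\pi})\ge V\{\xi(0)\}$. We define the *cost* of a scheme as
$$W=\max\left[V\{\xi(0)\}:\ |\check y_k|\le1\text{ for all }k\in U\right].\tag{2.2}$$
For comparison, the whole variance of sampling with replacement is at most $n$ for these variables.

## 3 Lower bounds for the first phase

**Proposition 1.** *Consider any monotone scheme.*

*(i) Let $m\in\{1,\ldots,n\}$, and take $y_k=\pi_k$ if $k>N-m$ and $y_k=0$ otherwise. With probability at least $\pi_{N-m+1}-\pi_{M+1}$, we have*
$$\hat t_{y\pi}-t_y=\xi(0)\ge m(1-\pi_N).\tag{3.1}$$
*If $D_1(\pi)>0$ and $m=\lceil nD_1(\pi)/2\rceil$, this probability is at least $D_1(\pi)/2$. In particular,*
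$$W\ge n^2(1-\pi_N)^2D_1(\pi)^3/8.$$

*(ii) If the components of $\pi(0)$ are always positive, there is a variable with values in $\{-1,1\}$ such that*
$$V\{\hat t_{y\pi}(0)\}\ge M^2\sum_{i=1}^{n-1}\frac{\pi_{M+i+1}-\pi_{M+i}}{i}.\tag{3.2}$$

Suppose that (SD1) holds, and that $D_1(\pi)$ and $1-\pi_N$ are bounded away from $0$. By part (i), there is one variable with values in $[0,1]$ for which $N^{-1}(\hat t_{y\pi}-t_y)$ fails to tend to $0$ in probability, whichever monotone scheme is used.

If the large probabilities have a constant gap $h$, the right-hand side of (3.2) is at least $M^2h\ln n$. Under (SD1), a variance $O(n^{-1})$ for $N^{-1}\hat t_{y\pi}(0)$, valid for all bounded variables, then requires $h=O\{1/(n\ln n)\}$. Thus no monotone scheme can weaken the bound on the maximal gap under which Chauvet obtained this rate.

Without monotonicity, consistency is easy to obtain, since $\pi(0)$ may be the indicator of a sample drawn by some other method. The next result shows that, on the sorted list, the first phase must in general carry a fixed share of the variance.

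**Proposition 2.** *Consider any scheme which keeps the list. For an integer $1\le m\le n/2$, let*
$$\eta_m=\min(1-\pi_N,\ \pi_{N-m+1}-\pi_{M+m}).$$
*Then $W\ge m\eta_m^2/2$. If $\pi(0)$ takes some value with probability $\rho$, we also have $W\ge\rho\,m^2\eta_m^2$.*

Finally, no choice of the list makes the cost tend to $0$ uniformly in $\pi$.

**Proposition 3.** *For any $n\ge3$, there is a vector $\pi$ with $N=n+1$ such that every Sunter scheme has $W\ge1/98$.*

These three propositions are proved in Appendix A.

## 4 Grid procedure

We now build a first phase which rounds the large probabilities to a grid, with one cell for each small unit. The function
$$A(t)=\sum_{j\in H}\max(t-\pi_j,0)$$
is continuous and strictly increasing on $[\pi_{M+1},1]$, where it goes from $0$ to $\pi_1+\cdots+\pi_M$. We may therefore define levels $1=\ell_0>\ell_1>\cdots>\ell_M=\pi_{M+1}$ by
$$A(\ell_k)=\pi_{k+1}+\cdots+\pi_M.\tag{4.1}$$
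Let $H_k=\{j\in H:\pi_j\le\ell_k\}$, and let $\nu_k$ be its size. For $k=1,\ldots,M$, we write
$$d_k=\ell_{k-1}-\ell_k,\qquad C_k=H_{k-1}\setminus H_k,\qquad \theta_j=\frac{\ell_{k-1}-\pi_j}{d_k}\in[0,1[\quad\text{for }j\in C_k.$$
From $\pi_k=A(\ell_{k-1})-A(\ell_k)$, we obtain
$$s_k:=\frac{\pi_k}{d_k}=\nu_k+\sum_{j\in C_k}\theta_j.\tag{4.2}$$
Since the unit $M+1$ belongs to every $H_k$, it follows that
$$1\le\nu_k\le s_k\le\nu_{k-1}\qquad\text{and}\qquad d_k\le\pi_k\le\ell_k.\tag{4.3}$$

---

**Algorithm 1.** Grid procedure: sequential algorithm

Phase 1:

- Independently for $k=1,\ldots,M$, draw indicators $B_j$, $j\in C_k$, with means $\theta_j$ and non-positive covariances, whose sum is $\sum_{j\in C_k}\theta_j$ rounded up or down. Let $q_k=\nu_k+\sum_{j\in C_k}B_j$.
- For $k=1,\ldots,M$, take $\pi_k(0)=q_kd_k$, and $\pi_j(0)=\ell_{k-1}-B_jd_k$ for $j\in C_k$. Take $\pi_j(0)=\ell_M$ for $j\in H_M$.
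- For $k=1,\ldots,M$ in turn, list the units of $C_k$ with $B_j=0$, then the unit $k$, then the units of $C_k$ with $B_j=1$. End the list with $H_M$.

Phase 2: apply Sunter's procedure to this list and to $\pi(0)$.

---

The pivotal method, with a dummy unit if the sum is not an integer, provides indicators with the required properties (Deville and Tillé, 1998; Srinivasan, 2001). The function $A$ is piecewise linear, so all the levels are found in one sweep. The algorithm thus needs $O(N)$ operations on a sorted population.

**Proposition 4.** *For any $\pi$, Algorithm 1 is a Sunter scheme, and $\pi_k/2\le\pi_k(0)\le2\pi_k$ for all $k\in U$. For any variable $y$, with $\omega=\max_k\check y_k-\min_k\check y_k$, we have*
$$V\{\xi(0)\}\le\pi_M^2\,\omega^2\min(1,2/s_M).\tag{4.4}$$
*In particular, $W\le4$.*

The proof is given in Appendix B.

## 5 Horvitz-Thompson estimators

For the Hanurav-Vijayan algorithm, the second-order inclusion probabilities are averages over the $n$ outcomes of Phase 1. Algorithm 1 may have many more outcomes, but the average can be written down. We split the population into the groups $G_k=\{k\}\cup C_k$ for $k\le M$, and $G_{M+1}=H_M$. Let
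$$g_0=1,\qquad g_k=\prod_{i=1}^k\left(1-\frac{2d_i}{\ell_{i-1}}\right).$$

**Proposition 5.** *Under Algorithm 1, for distinct units $u\in G_k$ and $u'\in G_{k'}$ with $k\le k'$,*
$$\pi_{uu'}=\frac{g_{k-1}}{\ell_{k-1}}\times\begin{cases}\pi_u+\pi_{u'}-\ell_{k-1}&\text{if }k=k',\\[2pt] (\pi_u-d_k)\,\pi_{u'}/\ell_k&\text{if }k<k'.\end{cases}\tag{5.1}$$
*The Sen-Yates-Grundy conditions $\pi_{uu'}\le\pi_u\pi_{u'}$ hold. All the $\pi_{uu'}$'s are positive if and only if*
$$\pi_{M+2}-\pi_{M+1}<\pi_M.\tag{5.2}$$

The proof is given in Appendix C. Condition (5.2) concerns a single gap, and does not require it to vanish. When it holds, the Sen-Yates-Grundy variance estimator is unbiased and non-negative.

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. A design is *strongly Rayleigh* if $E(\prod_{k\in S}z_k)$ is stable. This property implies negative association (Borcea et al., 2009), and was applied to sampling designs by Brändén and Jonasson (2012).

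**Proposition 6.** *For any $\pi$, the design of Algorithm 1 is strongly Rayleigh, both unconditionally and given Phase 1. For any variable $y$,*
$$V(\hat t_{y\pi})\le\sum_{k\in U}\pi_k\left(\check y_k-\frac{t_y}{n}\right)^2,\qquad V\{\hat t_{y\pi}(0)\}\le2\sum_{k\in U}\frac{y_k^2}{\pi_k}.\tag{5.3}$$
*Under (VA1) and (SD1), both $V(N^{-1}\hat t_{y\pi})$ and $V\{N^{-1}\hat t_{y\pi}(0)\}$ are therefore $O(n^{-1})$.*

The proof is given in Appendix D. The first bound in (5.3) is the variance of the Hansen-Hurwitz estimator under sampling with replacement.

If (5.2) fails, the small units may be put in a uniformly random order before the levels are computed. We show at the end of Appendix D that all the second-order inclusion probabilities are then positive, for any $\pi$. The Sen-Yates-Grundy conditions, the bounds (5.3) and the bound $V\{\xi(0)\}\le\pi_M^2\omega^2$ remain valid. Formula (5.1) then holds conditionally on the order.

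## 6 Examples

We first illustrate Algorithm 1 with $n=2$ and $\pi=(0.2,0.4,0.6,0.8)$. The levels are $1$, $0.9$ and $0.6$. Only the unit $4$ is rounded, with $\theta_4=1/3$, and Phase 1 has two outcomes.

| Probability | List | $\pi_1(0),\ldots,\pi_4(0)$ |
|---|---|---|
| $2/3$ | $1,4,2,3$ | $0.2,\ 0.3,\ 0.6,\ 0.9$ |
| $1/3$ | $1,2,4,3$ | $0.2,\ 0.6,\ 0.6,\ 0.6$ |

Formula (5.1) gives $(\pi_{12},\pi_{13},\pi_{14},\pi_{23},\pi_{24},\pi_{34})=(2,3,4,4,12,20)/45$.

Next, take $n\ge3$, $N=2n$ and
$$\pi_k=\frac14+\frac{2k-1}{8n}.\tag{6.1}$$
These probabilities lie between $1/4$ and $3/4$, and satisfy (SD1).

- For a monotone scheme, we use Proposition 1 with $m=\lceil n/2\rceil$. The error on the mean is at least $1/16$ with probability at least $1/12$, and $W\ge n^2/768$.
- For a scheme which keeps the list, we use Proposition 2 with $m=\lfloor n/3\rfloor\ge n/5$. We have $\eta_m\ge1/12$, and $W\ge n/1440$.
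- For Algorithm 1, a comparison with an integral gives $A(\ell_M+t)\ge2nt^2$ for $0\le t\le1/4$. Since $\pi_M<1/2$, we obtain $d_M\le1/(2\sqrt n)$ for $n\ge4$. By (4.4), $W\le8\pi_Md_M\le2/\sqrt n$.

**Proposition 7.** *Let $n\ge3$. For a class of Sunter schemes, let $W_n^*$ be the supremum, over $N$ and over the vectors $\pi$ with sum $n$, of the infimum of $W$ in this class. Then:*

| Class | Lower bound for $W_n^*$ | Upper bound for $W_n^*$ |
|---|---|---|
| Monotone schemes | $n^2/768$ | $n^2$ |
| Schemes which keep the list | $n/1440$ | $n$ |
| All Sunter schemes | $1/98$ | $4$ |

The proof is given in Appendix E.

## 7 Conclusion

The inconsistency found by Chauvet (2021) is not specific to the probabilities chosen by Vijayan. Under (SD1), it affects every monotone scheme as soon as $D_1(\pi)$ and $1-\pi_N$ stay away from $0$. On the other hand, Sunter's rule can be kept unchanged if the list is rearranged. A first phase of bounded cost then makes it exact, and both estimators are $\sqrt n$-consistent under (VA1) and (SD1) alone.

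Our lower bounds concern exact schemes only, and do not apply to approximate methods in which (2.1) is truncated at $1$. Also, the first two lower bounds in Proposition 7 are obtained under (SD1), while the third one uses $N=n+1$. Example (6.1) shows that the cost may tend to $0$ under (SD1), and we have not determined its best order under this assumption.

## A Proof of Propositions 1, 2 and 3

### Preliminary result

**Lemma 1.** *Consider a feasible pair with vector $v$, and let $n'=n-\#\{k:v_k=1\}$. There are $n'$ open units, called leaders, with the following properties.*

*(a) The value of a leader is at least that of every open unit listed after it.*

*(b) The first open unit is not a leader, and two leaders which are consecutive among the open units have the same value.*

*Proof.* If there is no open unit, then $n'=0$. Otherwise, we index the open units by their visiting times $t=1,\ldots,L$. Let $r_t$ be the largest number of places which can remain, with positive probability, just before time $t$. We have $r_1=T_1=n'$ and $r_{L+1}=0$. For $t\le L$, the expected number of remaining places is $T_t>0$, so $r_t\ge1$.

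Let $\mu_t=T_t/r_t$. Feasibility gives $v_t\le\mu_t$. If $v_t<\mu_t$, the unit may be rejected in the state $r_t$, and $r_{t+1}=r_t$. If $v_t=\mu_t$, it is surely selected in this state, and $r_{t+1}=r_t-1$. The second case therefore occurs exactly $n'$ times, and defines the leaders.

For $t<L$, we have $\mu_{t+1}<\mu_t$ in the first case and $\mu_{t+1}=\mu_t$ in the second. If $t$ is a leader and $t'>t$, then $v_t=\mu_t\ge\mu_{t'}\ge v_{t'}$, which is (a). Property (b) follows from $v_1<1=\mu_1$, and from $\mu_{t+1}=\mu_t$ at a leader. ∎

We also use the following inequality, obtained by averaging $E\{\xi(0)^2\}$ over all $\check y\in\{-1,1\}^N$:
$$W\ge E\sum_{k\in U}\{\pi_k(0)-\pi_k\}^2.\tag{A.1}$$
In the three proofs below, we write $v=\pi(0)$.

### Proof of Proposition 1

By monotonicity, the units with $v_k=1$ are those with $k>M+n'$. If $n'\ge1$, the first of the $n'$ leaders therefore has a label at most $M+1$. By Lemma 1(a) and monotonicity, all the units from this leader up to $M+n'$ have the same value. Hence
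$$v_{M+1}=\cdots=v_{M+n'},\qquad v_k=1\ \text{ for }k>M+n'.\tag{A.2}$$

(i) By (A.2), the value $v_{N-m+1}$ is equal either to $v_{M+1}$ or to $1$. Thus
$$v_{N-m+1}-v_{M+1}\le\mathbf 1(v_{N-m+1}=1).$$
Taking expectations gives $\Pr(v_{N-m+1}=1)\ge\pi_{N-m+1}-\pi_{M+1}$. On this event, the last $m$ units have $v_k=1$ and are selected. Both $\hat t_{y\pi}-t_y$ and $\xi(0)$ are then equal to $\sum_{k>N-m}(1-\pi_k)$, which proves (3.1).

Bounding each of the last $m-1$ terms of $nD_1(\pi)$ by $1$, we obtain
$$nD_1(\pi)\le m-1+n(\pi_{N-m+1}-\pi_{M+1}).$$
For $m=\lceil nD_1(\pi)/2\rceil$, this gives $\pi_{N-m+1}-\pi_{M+1}\ge D_1(\pi)/2$. The bound on $W$ follows, since $E\{\xi(0)\}=0$.

(ii) For $1\le i\le n-1$, equation (A.2) gives $v_{M+i+1}-v_{M+i}\le\mathbf 1(n'=i)$. Hence
$$\Pr(n'=i)\ge\pi_{M+i+1}-\pi_{M+i}.$$
The error of the CHT-estimator is $\sum_ky_k\{\mathbf 1(k\in S)/v_k-1\}$. The average of its variance over $y\in\{-1,1\}^N$ is therefore $E\sum_k(1/v_k-1)$, where every term is non-negative. If $n'=i$, then $\sum_{k\le M+i}v_k=i$, and the Cauchy-Schwarz inequality gives
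$$\sum_{k\in U}\left(\frac1{v_k}-1\right)\ge\frac{(M+i)^2}{i}-(M+i)\ge\frac{M^2}{i}.$$
So (3.2) holds on average over the signs, and hence for one choice of the signs. ∎

### Proof of Proposition 2

Exactly $n$ units are leaders or have value $1$. Only $n-m$ labels exceed $M+m$, so at least $m$ of these units have labels at most $M+m$. We match $m$ of them with the last $m$ units of $U$. The pairs are disjoint, since $M+m\le N-m$.

Consider such a pair $k<l$. By Lemma 1(a), we have $v_k=1$, or $v_l=1$, or $v_k\ge v_l$. Since $\pi_l-\pi_k\ge\eta_m$ and $1-\pi_N\ge\eta_m$, each case gives
$$|v_k-\pi_k|+|v_l-\pi_l|\ge\eta_m.$$
Every outcome of Phase 1 thus satisfies
$$\sum_{k\in U}(v_k-\pi_k)^2\ge m\eta_m^2/2,\qquad\sum_{k\in U}|v_k-\pi_k|\ge m\eta_m.$$
The first bound of the proposition follows from (A.1). If $v^*$ is taken with probability $\rho$, we choose for $\check y_k$ the sign of $v_k^*-\pi_k$. Then $\xi(0)\ge m\eta_m$ with probability at least $\rho$, which gives the second bound. ∎

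### Proof of Proposition 3

Take $(\pi_1,\pi_2,\pi_3)=(4/7,5/7,6/7)$, and $\pi_k=1-1/\{7(n-2)\}$ for the $n-2$ other units.

If one of $v_1,v_2,v_3$ equals $1$, then $\sum_k(v_k-\pi_k)^2\ge1/49$. Suppose that none does. Since $\sum_k(1-v_k)=1$, no component of $v$ is then zero. There are thus $n'+1$ open units, including the units $1$, $2$ and $3$. By Lemma 1(b), all the open units but the first are leaders, and they have the same value. So two of $v_1,v_2,v_3$ are equal, and $\sum_k(v_k-\pi_k)^2\ge(1/7)^2/2$. We conclude by (A.1). ∎

## B Proof of Proposition 4

The equality $E\{\pi(0)\}=\pi$ follows from the definition of $\theta_j$, and from $E(q_k)=s_k$.

**Feasibility.** Exactly $q_k$ large units are listed after the small unit $k$. The large units listed before the unit $1$ have value $\ell_0$. Those listed between $k$ and $k+1$, or after $k$ if $k=M$, have value $\ell_k$.

We compute the sums of $\pi(0)$ from the end of the list. Suppose that the sum over the units after $k$ is $q_k\ell_k$, as is the case for $k=M$. Adding $\pi_k(0)=q_kd_k$ gives $T_k=q_k\ell_{k-1}$. Each of the large units which directly precede $k$ adds $\ell_{k-1}$. For such a unit $j$, we thus have $T_j=q\ell_{k-1}$, where $q$ counts the large units from $j$ onwards. In particular, the sum over the units after $k-1$ is $q_{k-1}\ell_{k-1}$, and the induction continues. The whole list has sum $n\ell_0=n$.

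The probability (2.1) is therefore
$$\frac rq\ \text{ at a large unit},\qquad\frac{r\,d_k}{\ell_{k-1}}\ \text{ at the small unit }k.\tag{B.1}$$
The number $r$ never exceeds the number of large units still to be visited. Indeed, both numbers start at $n$, and a large unit is surely selected when they are equal. Hence $r/q\le1$. At the small unit $k$, we use $q_k<s_k+1$ and (4.3) to obtain
$$r\,d_k\le q_kd_k<\pi_k+d_k\le\ell_{k-1}.\tag{B.2}$$
By (B.2), the only units with value $1$ are large units at the head of the list. They have $r/q=1$, so selecting them in advance changes nothing. The pair is feasible.

**Bounds on $\pi(0)$.** The integer $q_k$ is $s_k\ge1$ rounded up or down. Thus $\pi_k(0)/\pi_k=q_k/s_k\in[1/2,2]$ for a small unit. For $j\in C_k$, both $\pi_j$ and $\pi_j(0)$ belong to $[\ell_k,\ell_{k-1}]$, and $\ell_{k-1}\le2\ell_k$ by (4.3). The units of $H_M$ keep their probabilities.

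**Variance.** We have
$$\xi(0)=\sum_{k=1}^Md_k\sum_{j\in C_k}(B_j-\theta_j)(\check y_k-\check y_j),$$
and the $M$ terms are independent. Fix $k$, and let $\alpha=\check y_k-\min_u\check y_u$ and $\beta=\max_u\check y_u-\check y_k$. The positive and negative parts of $c_j=\check y_k-\check y_j$ satisfy $c_j^+\le\alpha$ and $c_j^-\le\beta$. Since the covariances are non-positive,
$$V\Big(\sum_{j\in C_k}B_jc_j^+\Big)\le\alpha^2\sum_{j\in C_k}\theta_j,\qquad V\Big(\sum_{j\in C_k}B_jc_j^-\Big)\le\beta^2\sum_{j\in C_k}\theta_j.$$
We apply the triangle inequality to the standard deviations. With $\alpha+\beta=\omega$ and (4.2), this gives
$$V\{\xi(0)\}\le\omega^2\sum_{k=1}^Md_k^2(s_k-\nu_k)\le\pi_M^2\,\omega^2\sum_{k=1}^M\frac{s_k-\nu_k}{s_k^2}.$$

The $k$-th term of the last sum is at most $\int_{\nu_k}^{s_k}t^{-2}dt$. By (4.3), the intervals $[\nu_k,s_k]$ have disjoint interiors and lie in $[1,\infty[$. The sum is therefore at most $1$. For $k<M$, these intervals lie in $[s_M,\infty[$, and the corresponding terms add up to at most $1/s_M$. The term $k=M$ is also at most $1/s_M$. This proves (4.4). ∎

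## C Proof of Proposition 5

### Preliminary result

We use a second description of the design. It updates a sample by replacements, as in Chao (1982). Dividing the probability of a proposal by the probability that its target is still available is a known device in online matching, see for example Papadimitriou et al. (2021).

---

**Algorithm 2.** Grid procedure: replacement algorithm, with parameters $b_j\in[0,1]$ for $j\in H\setminus H_M$

Start with the sample $H$. For $k=1,\ldots,M$:

- Independently of the past, draw a target $J_k$, equal to $j$ with probability
$$a_{kj}=\begin{cases}d_k/\ell_{k-1}&\text{if }j\in H_k,\\ b_jd_k/\ell_{k-1}&\text{if }j\in C_k.\end{cases}$$
With the remaining probability $a_{k0}$, there is no target.
- If the target is in the current sample, replace it with $k$.

---

We only use $b=\theta$ and $b=B$. The sum of the $a_{kj}$'s over $j\in H_{k-1}$ is then $\pi_k/\ell_{k-1}$ or $\pi_k(0)/\ell_{k-1}$. It is less than $1$ by (4.3) and (B.2).

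**Lemma 2.** *Given $B$, Algorithm 1 has the same design as Algorithm 2 with $b=B$. Unconditionally, it has the same design as Algorithm 2 with $b=\theta$.*

*Proof.* Fix $B$. The possible targets of $k$ are the $q_k$ large units listed after $k$, each with probability $d_k/\ell_{k-1}$. We go through the list, and perform step $k$ of Algorithm 2 when the small unit $k$ is visited. The membership of a visited unit is final, since it cannot be a later target.

Suppose that $q$ large units are still to be visited, and that $n-r$ visited units are in the sample. The current sample has size $n$, so it contains exactly $r$ of these $q$ units. All the previous steps have treated the $q$ units symmetrically. Given the memberships of the visited units, the $r$ units therefore form a uniform subset of them. The next unit is thus selected with probability $r/q$ if it is large, and $rd_k/\ell_{k-1}$ if it is the small unit $k$. These are the probabilities (B.1), which proves the first statement.

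The final sample is a function of $(J_1,\ldots,J_M)$, and this function does not depend on $B$. The law of $J_k$ given $B$ is affine in $(B_j)_{j\in C_k}$, and these blocks are independent. After averaging over $B$, the targets are therefore independent, with $B$ replaced by $\theta$. ∎

### Proof of Proposition 5

We use Algorithm 2 with $b=\theta$. A large unit is in the sample as long as it has not been a target. After step $k$, a given unit of $H_k$ is thus present with probability $\prod_{i\le k}(1-d_i/\ell_{i-1})=\ell_k$, and two given units of $H_k$ are both present with probability $g_k$.

**Formula (5.1).** Let $k\le M$, $u\in G_k$ and $j\in H_{k-1}\setminus\{u\}$. We claim that
$$\Pr(u\text{ and }j\text{ are present after step }k)=g_{k-1}\left(\frac{\pi_u}{\ell_{k-1}}-a_{kj}\right).\tag{C.1}$$
If $u=k$, the target must be some $i\ne j$, with both $i$ and $j$ present after step $k-1$. The probability is $g_{k-1}\sum_{i\in H_{k-1}\setminus\{j\}}a_{ki}$, which gives (C.1). If $u\in C_k$, the probability is $g_{k-1}(1-a_{ku}-a_{kj})$ with $a_{ku}=1-\pi_u/\ell_{k-1}$, which also gives (C.1).

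Of two units in $G_k$, at least one belongs to $C_k$. Taking it as $j$ in (C.1) gives the first line of (5.1). For two units in $G_{M+1}$, this line reduces to $g_M$, as required.

Now let $u'$ belong to a later group than $u\in G_k$. The event $u'\in S$ is the disjoint union, over $j\in H_k$, of events
$$\{j\text{ is present after step }k\}\cap E_j,$$
where $E_j$ depends only on $J_{k+1},\ldots,J_M$. If $u'$ is small, $E_j$ means that $u'$ is the first step after $k$ with target $j$. If $u'$ is large, $E_{u'}$ means that $u'$ is not a target after step $k$, and the other $E_j$'s are empty. By independence and (C.1),
$$\pi_{u'}=\ell_k\sum_{j\in H_k}\Pr(E_j),\qquad\pi_{uu'}=g_{k-1}\frac{\pi_u-d_k}{\ell_{k-1}}\sum_{j\in H_k}\Pr(E_j).$$
This is the second line of (5.1).

**Sen-Yates-Grundy conditions.** By (4.3), we have $0\le1-2d_i/\ell_{i-1}\le(\ell_i/\ell_{i-1})^2$, so $0\le g_k\le\ell_k^2$. For $k\le M$, we have $\pi_u\ge d_k$ on $G_k$ and $\pi_u>\ell_k$ on $C_k$. Both expressions after the brace in (5.1) are thus non-negative, and the first one is positive. The first one is also positive for $k=M+1$. We may therefore bound $g_{k-1}/\ell_{k-1}$ by $\ell_{k-1}$. Since $\pi_u\le\ell_{k-1}$ on $G_k$, the conditions follow from
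$$\pi_u\pi_{u'}-\ell_{k-1}(\pi_u+\pi_{u'}-\ell_{k-1})=(\ell_{k-1}-\pi_u)(\ell_{k-1}-\pi_{u'})\ge0\qquad\text{if }k=k',$$
$$\pi_u\ell_k-\ell_{k-1}(\pi_u-d_k)=d_k(\ell_{k-1}-\pi_u)\ge0\qquad\text{if }k<k'.$$

**Positivity.** If $s_M>1$, then every $s_k$ exceeds $1$ by (4.3). Thus $d_k<\pi_k\le\ell_k$ for all $k\le M$, and every factor in (5.1) is positive. If $s_M=1$, then $d_M=\pi_M$ and $\pi_{M,M+1}=0$. Finally,
$$\pi_M=A(\ell_{M-1})=d_M+\sum_{j\ge M+2}\max(\ell_{M-1}-\pi_j,0).$$
So $s_M>1$ if and only if $\ell_{M-1}>\pi_{M+2}$. Applying the increasing function $A$ to this inequality gives (5.2). ∎

## D Proof of Proposition 6

We use the sufficiency part of Theorem 1.1 in Borcea and Brändén (2009). Let $\Phi$ be a linear map from the complex polynomials with degree at most $\kappa_i$ in each variable $z_i$ to the complex polynomials. If the symbol $\Phi\{\prod_i(z_i+t_i)^{\kappa_i}\}$ is stable in all its variables, including the $t_i$'s, then $\Phi$ sends every stable polynomial to a stable polynomial or to zero. Variables which appear only in the image are given $\kappa_i=0$.

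**Stability.** By Lemma 2, it is enough to consider Algorithm 2 for a fixed $b$. Let $F_k$ be the generating polynomial of the sample after step $k$. The polynomial $F_0=\prod_{j\in H}z_j$ is stable, and
$$F_k=\Delta_kF_{k-1},\qquad\Delta_k=1+\sum_{j\in H_{k-1}}a_{kj}(z_k-z_j)\frac{\partial}{\partial z_j}.$$

Suppose that $F_{k-1}$ is stable. Setting $z_j=w$ for all $j\in H_{k-1}$ gives a stable polynomial $\phi$. It has degree at most $\nu=\nu_{k-1}$ in $w$, and at most $1$ in its other variables, which are indexed by $R=\{1,\ldots,k-1\}\cup(H\setminus H_{k-1})$.

Let $P$ be the linear map which replaces $w^i$ by the $i$-th elementary symmetric polynomial of $(z_j)_{j\in H_{k-1}}$, divided by $\binom\nu i$. The first $k-1$ steps treat the units of $H_{k-1}$ symmetrically, so $F_{k-1}=P\phi$. Also, $P\{(w+t)^\nu\}=\prod_{j\in H_{k-1}}(z_j+t)$. The symbol of $\Delta_kP$ is therefore
$$\prod_{u\in R}(z_u+t_u)\prod_{j\in H_{k-1}}(z_j+t)\left\{1+\sum_{j\in H_{k-1}}a_{kj}\frac{z_k-z_j}{z_j+t}\right\}.$$
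The last factor may be written as
$$(z_k+t)\left\{\frac{a_{k0}}{z_k+t}+\sum_{j\in H_{k-1}}\frac{a_{kj}}{z_j+t}\right\}.$$
When all the variables have positive imaginary parts, the expression between these braces is a convex combination of numbers with negative imaginary parts, and does not vanish. The symbol is stable. Since $F_k(1,\ldots,1)=1$, the polynomial $F_k=\Delta_kP\phi$ is not zero, and is thus stable. By induction, $F_M$ is stable.

**Variances.** We recall a standard consequence of stability. Consider a strongly Rayleigh design of size $n$ with inclusion probabilities $p_k$, and real numbers $c_k$. The polynomial
$$E\prod_{k\in S}(t+c_k)=t^n+e_1t^{n-1}+e_2t^{n-2}+\cdots$$
has real coefficients and no root in the upper half-plane, so its $n$ roots are real. The Cauchy-Schwarz inequality applied to these roots gives $e_1^2-2e_2\ge e_1^2/n$. Here $e_1=\sum_kp_kc_k$ and $2e_2=E\{(\sum_{k\in S}c_k)^2\}-\sum_kp_kc_k^2$. Hence
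$$V\Big(\sum_{k\in S}c_k\Big)\le\sum_{k\in U}p_kc_k^2-\frac1n\Big(\sum_{k\in U}p_kc_k\Big)^2.\tag{D.1}$$

With $c_k=\check y_k$, this is the first bound in (5.3). For the second one, we apply (D.1) given Phase 1, with $c_k=y_k/\pi_k(0)$. The CHT-estimator is conditionally unbiased and $\pi_k(0)\ge\pi_k/2$, so
$$V\{\hat t_{y\pi}(0)\}\le E\sum_{k\in U}\frac{y_k^2}{\pi_k(0)}\le2\sum_{k\in U}\frac{y_k^2}{\pi_k}.$$
Under (VA1) and (SD1), we have $\sum_ky_k^2/\pi_k=O(N^2/n)$, which completes the proof. ∎

**Random order of the small units.** The proofs of feasibility, of (5.1) and of the inequalities do not use the mutual order of the small units. They only use that the probabilities of these units are at most $\pi_M\le\pi_{M+1}$. The conditional inclusion probabilities are $\pi$ for every order. The variances and covariances are therefore the averages of their conditional values, and the bounds which do not depend on the order are preserved.

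It remains to check positivity. If $u\in G_k$ and $u'$ are both large in (5.1), then $\nu_{k-1}\ge2$. Thus $s_i\ge2$ for $i<k$, which gives $g_{k-1}>0$. If $k\le M$, we also have $\pi_u>\ell_k\ge d_k$. Hence $\pi_{uu'}>0$ for every order.

If $u$ is small, it comes first with probability $1/M$. In that case,
$$\pi_u=\sum_{j\in H}\{1-\max(\ell_1,\pi_j)\}>d_1,$$
since the term $j=M+1$ equals $d_1$ and the $n-1$ other terms are positive. With $g_0=1$, formula (5.1) is then positive for every $u'\ne u$.
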